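# On Out-of-Sample Prediction without an Outcome Model: Cascaded PCR and Applications to Synthetic Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactual prediction in a panel of $T$ periods and $p$ units whose outcomes are arbitrary bounded numbers. We construct a polynomial-time variant of principal component regression (PCR) that predicts $m$ periods ahead. On every set of units and every time window $I$, its total squared error exceeds that of the best rank-$r$ fit to the same cells by $O(r(|I|+mp)\log^4(2Tp))$. The bound holds for all $2^p$ sets, all windows and all ranks at once. It yields the fast rate of PCR with no assumption on rank, signal strength, subspace inclusion or noise, even when the treated unit is selected, subject to overlap, by an unknown rule that sees the whole panel. When $mp\le|I|$, it matches, up to logarithms, the best rate available to an estimator that is told which units matter. Under a planted clique hypothesis, efficient adaptation of this kind is impossible in polynomially wider panels. A second version of the method gives predictive distributions that adapt to each unit's noise level.

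## 1 Introduction

We consider a fixed matrix $Y\in[-1,1]^{T\times p}$, where $Y_{ti}$ is the outcome of unit $i$ in period $t$ in the absence of treatment. Once a unit is treated, its later entries are hidden. The task of synthetic controls (Abadie et al., 2010) is to predict the next $m$ of them from the unit's past and from the other columns, called donors.

Agarwal, Shah and Shen (2020) prove that PCR solves this task with mean squared error $\widetilde O(1/n)$ when $p$, $m$ and the pre-treatment length $n$ are comparable. Their design is fixed, but their outcomes obey a model:

- The entire donor matrix is a low-rank signal of known rank plus subgaussian noise with independent rows.
- The signal's nonzero singular values are large.
- The treated unit's mean is a linear combination of the donors' means.
- The post-treatment signal rows lie in the span of the pre-treatment rows. This is called *subspace inclusion*.

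Their own test rejects the last condition on both of the canonical data sets they examine.

In applications, a factor model may describe some units for some time, and the analyst does not know which units or when. This raises two questions.

> **Q1:** "With no model for the outcomes, can one efficiently predict as well as the best factor model for the units that are likely to be treated, without knowing which units these are?"
>
> **Q2:** "If a factor model holds for an unidentified part of the panel, can one recover the counterfactual distributions there, at the scale of each unit's own noise?"

### 1.1 Contributions

*Point prediction.* Theorem 4.1 answers Q1. It is an oracle inequality with leading constant one and a fast remainder, valid for every set of units simultaneously. The benchmark is fitted in hindsight and sees the hidden outcomes. A bound on the error over the whole panel would not suffice, since gains on some units can conceal losses on others.

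*Distributional prediction.* Theorem 4.2 answers Q2 with the analogous inequality for log-likelihood. The ratio of signal size to noise level enters only through logarithms.

*Optimality.* The remainder is optimal up to logarithms for large sets of units, and for all sets when $mp\le|I|$. For polynomially wider panels we identify a computational obstruction.

*Applications to synthetic controls.* We bound the risk under unknown, confounded assignment. In the error-in-variables model we obtain fast rates and calibrated prediction intervals when part of the donor pool is arbitrary.

These guarantees average over treated units and dates. They do not imply the theorem of Agarwal, Shah and Shen, which concerns one specified unit and date. Section 4.3 shows that no statement of that kind is possible in our setting.

### 1.2 Organization

Section 2 describes the algorithm and Section 3 lists the assumptions. Section 4 states the main results, and Section 5 applies them to synthetic controls. Section 6 discusses earlier work and Section 7 concludes. The longer proofs are in the appendices.

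### 1.3 Notation

We write $[a]=\{1,\dots,a\}$ and $x_+=\max(x,0)$. The identity matrix is $\mathrm{Id}$, the semidefinite order is $\preceq$, and $\|\cdot\|$ is the Euclidean norm. A *window* is a nonempty set of consecutive periods. The $\mathcal N(0,\sigma^2)$ density is $\varphi_\sigma$. Ranks satisfy $r\ge1$, and $C$ denotes an absolute constant that may change between occurrences.

## 2 Cascaded Principal Component Regression

### 2.1 Observations

An estimator has *horizon $m$* if its output for cell $(t,i)$ depends only on the columns other than $i$ and on $\{Y_{si}:s\le t-m\}$. If unit $i$ alone is treated after period $n$, such an estimator can be evaluated at $(n+1,i),\dots,(n+m,i)$.

### 2.2 Description of Algorithm

*I: Learning nested components.* The basic routine, which we call the *cascade*, reads vectors $y_1,\dots,y_N\in\mathbb R^D$ with $\|y_n\|^2\le M$, where $M\ge1$. Set
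$$
\kappa=\log(3M),\quad \epsilon=\frac1{2M},\quad \lambda=4\kappa(N+D),\quad J=\lceil\log_2(4\kappa D)\rceil,\quad \theta_j=4\kappa D\,2^{-j}.
$$
The cascade maintains $D\times D$ matrices $H_0,\dots,H_J$. We keep $H_0=\mathrm{Id}$ throughout and start the others at zero. On reading $y$, compute for each $j\in[J]$
$$
\Delta_j=H_{j-1}-H_j,\qquad E_j=y^\top\Delta_jy,\qquad \gamma_j=\min\{1,\theta_j/E_j\},
$$
with $\gamma_j=1$ if $E_j=0$. Then update all levels simultaneously:
$$
H_j\leftarrow H_j+\frac{\gamma_j}{\lambda}\,\Delta_jyy^\top\Delta_j. \tag{1}
$$
Just *before* reading $y_n$, level $j\in\{0,\dots,J\}$ outputs
$$
K_{nj}=\big(\mathrm{Id}-(1-\epsilon)H_j\big)^{-1}.
$$
For $d\in[D]$, let $\mu_d$ and $v_d$ be the conditional mean and variance of coordinate $d$ under $\mathcal N(0,K_{nj})$, given the observed earlier coordinates. The Gaussian law is only a device for defining a regression.

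*II: Point prediction.* Suppose $m=1$. For every window $I$, run the cascade twice on the subpanel $I\times[p]$, once on its columns and once on its rows, in increasing order and with $M=D$.

Each choice of a run, a vector in that run and a level defines an *expert* $e$. The expert is active on the cells of that vector. Its forecast $f_e$ for coordinate $d$ is $\mu_d/v_d$, clipped to $[-1,1]$.

Give each expert weight $\omega_e=1$ and visit the cells row by row. At $(t,i)$, predict
$$
\widehat Y_{ti}=\frac{\sum_{e\text{ active}}\omega_ef_e}{\sum_{e\text{ active}}\omega_e}.
$$
Then multiply each active weight by $\exp\{[(\widehat Y_{ti}-Y_{ti})^2-(f_e-Y_{ti})^2]/8\}$.

*III: Distributional prediction.* Suppose $m=1$ and fix a resolution $\sigma_0\in(0,1]$. For every window $I$ and every scale $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge\sigma_0$, run the cascade on the columns of the subpanel divided by $s$, with $M=|I|/s^2$.

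An expert now consists of a run, a column, a level and a value $\sigma\in\{sl/(2T):l=T,\dots,2T\}$. Its forecast $f_e$ is the $\mathcal N(\mu_d,\sigma^2v_d)$ density, with $\mu_d$ computed from the unscaled column. The predictive density $q_{ti}$ is the weighted average of the active densities. Weights start at one, and each active weight is multiplied by $f_e(Y_{ti})/q_{ti}(Y_{ti})$.

*IV: Longer horizons.* For $m>1$, split the periods into residue classes modulo $m$ and treat each class as a separate panel.

### 2.3 Useful Properties

**Property 2.1.** *At all times,*
$$
\mathrm{Id}=H_0\succeq H_1\succeq\dots\succeq H_J\succeq0,\qquad \operatorname{tr}H_j\le\theta_j/(4\kappa).
$$

**Property 2.2.** *Both estimators have horizon $m$ and use a number of arithmetic operations polynomial in $T$, $p$ and $\log(2/\sigma_0)$. The density $q_{ti}$ does not depend on columns $k>i$.*

Both properties are proved in Appendix A.1. Thus $H_j$ acts as a soft projection onto at most $D2^{-j}$ components. Update (1) promotes a direction from one level to the next, and $\gamma_j$ limits how much one vector can contribute.

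### 2.4 Why One Spectrum Is Not Enough

The following example is only motivation. Let $T=p$. Suppose half the units are noisy copies of one weak factor, while the other half are driven by $k$ strong factors. If the weak factor has squared amplitude somewhat below $1/k$, it ranks after all $k$ strong ones.

For a unit in the first half, PCR either discards the weak factor and pays a squared bias of order $1/k$, or keeps more than $k$ components and pays a variance of order $k/T$. At $k=\sqrt T$, both are far above $1/T$. In the cascade, the caps slow the promotion of the $k$ strong factors, while the weak factor can advance to a level of small dimension.

## 3 Problem Setup

### 3.1 Assumptions

**Assumption 3.1 (Bounded outcomes).** $|Y_{ti}|\le1$ for all $t,i$.

This is the only assumption in Theorems 4.1 and 4.2. Any other known bound is handled by rescaling. To interpret the results as risk bounds, let $\iota$ be the treated unit and $\tau$ the period to be predicted, one of the first $m$ treated periods.

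**Assumption 3.2 (Assignment).** Given $Y$, the variables $\iota$ and $\tau$ are independent, with laws $(a_i)$ and $(b_t)$ satisfying
$$
\max_i a_i\le\frac\Gamma p,\qquad \frac12\sum_{t=0}^{T}|b_{t+1}-b_t|\le\frac1w,\qquad b_0=b_{T+1}=0.
$$

Both laws are unknown to the analyst. They may depend on all of $Y$, including the outcomes that treatment will hide. The first condition is overlap. The second says that the date is uncertain on a scale of $w$ periods. For a unimodal law it reads $\max_tb_t\le1/w$.

## 4 Main Results

For a benchmark matrix $L\in\mathbb R^{T\times p}$, define the excess loss
$$
R_{ti}(L)=(\widehat Y_{ti}-Y_{ti})^2-(L_{ti}-Y_{ti})^2 .
$$

### 4.1 Point Prediction

**Theorem 4.1.** *Let Assumption 3.1 hold. For every window $I$, every $r$ and every $L$ of rank at most $r$, cascaded PCR satisfies*
$$
\sum_{i=1}^p\Big(\sum_{t\in I}R_{ti}(L)\Big)_+ +\ \sum_{t\in I}\Big(\sum_{i=1}^pR_{ti}(L)\Big)_+\ \le\ Cr(|I|+mp)\log^4(2Tp). \tag{2}
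$$
*In particular, for every $G\subseteq[p]$,*
$$
\sum_{I\times G}(\widehat Y_{ti}-Y_{ti})^2\le\min_{\operatorname{rank}L\le r}\sum_{I\times G}(L_{ti}-Y_{ti})^2+Cr(|I|+mp)\log^4(2Tp). \tag{3}
$$
*The same inequality holds with $I\times G$ replaced by $A\times[p]$, for every $A\subseteq I$.*

*Interpretation.* The estimator is not given $r$, $I$ or $G$. In (3), the outcomes outside $I\times G$ do not appear on the right, so irrelevant donors and structural breaks cannot spoil the bound.

Fix any factor model $L$. By Markov's inequality, all but a fraction $\delta$ of the units *individually* have time-averaged excess loss
$$
\widetilde O\Big(\frac r\delta\Big(\frac1p+\frac m{|I|}\Big)\Big).
$$
Likewise, all but a fraction $\delta$ of the dates in $I$ have unit-averaged excess loss of this order. The first statement takes the place of the linear model for the treated unit. The second takes the place of subspace inclusion.

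### 4.2 Distributional Prediction

**Theorem 4.2.** *Let Assumption 3.1 hold and put $\Lambda=\log(2Tp/\sigma_0)$. For every window $I$, every $L$ of rank at most $r$ and all $\sigma_1,\dots,\sigma_p\in[\sigma_0,1]$,*
$$
\sum_{i=1}^p\Big(\sum_{t\in I}\log\frac{\varphi_{\sigma_i}(Y_{ti}-L_{ti})}{q_{ti}(Y_{ti})}\Big)_+\le Cr(|I|+mp)\Lambda^5 .
$$

*Interpretation.* On every set of units, the predictive densities compete with the best heteroskedastic Gaussian factor model for that set. Theorem 4.1 measures error relative to the range of the outcomes. Theorem 4.2 measures it relative to each unit's noise level, which can be much smaller.

### 4.3 Discussion

#### 4.3.1 Statistical Optimality

**Proposition 4.3.** *Fix $I$, $G$, $r$ and any horizon-$m$ estimator, which may depend on them. There is a panel with entries in $\{-1,0,1\}$ and rank at most $r$ for which*
$$
\sum_{I\times G}(\widehat Y_{ti}-Y_{ti})^2\ge\tfrac12\min\{|I||G|,\ r(|I|+m|G|)\}.
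$$

Hence (3) is optimal up to logarithms when $G$ contains a constant fraction of the units. When $mp\le|I|$, it is optimal up to logarithms for every $G$, so knowing the relevant units would not improve the rate.

Taking $|G|=1$ or $|I|=1$ shows that exceptional units and dates are unavoidable. Taking $m\ge|I|/r$ shows that long horizons require a further condition, such as subspace inclusion, even without noise.

#### 4.3.2 A Computational Limit in Wide Panels

When $p\gg T$, one might hope to replace $p$ by $|G|$ in (3). The obstruction is the following case of the bipartite planted clique conjecture (Brennan and Bresler, 2020).

**Hypothesis PC.** Fix $\beta>1$ and $\eta\in(0,\frac12)$, and let $p=\lceil T^\beta\rceil$. No polynomial-time test with vanishing error probabilities distinguishes a uniform $T\times p$ sign matrix from one in which a uniformly random $\lceil T^{1/2-\eta}\rceil\times\lceil p^{1/2-\eta}\rceil$ submatrix is overwritten with ones.

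**Proposition 4.4.** *Under Hypothesis PC, no polynomial-time horizon-one estimator satisfies*
$$
\sum_{[T]\times G}R_{ti}(L)\le\tfrac12(Tp)^{1/2-\eta}
$$
*for all large $T$, all sign matrices $Y$, all rank-one $L$ and all $G$ of size $\lceil p^{1/2-\eta}\rceil$.*

For small $\eta$, the right side is polynomially larger than $T+|G|$. So for $m=1$, efficient adaptation to all $G$ costs only logarithms when $p\le T$. Under the hypothesis, it costs a polynomial factor when $p=T^\beta$ with $\beta>1$.

#### 4.3.3 Joint Selection of Unit and Date

Overlap alone cannot replace Assumption 3.2. Take any estimator and clip it to $[-1,1]$, which only reduces its loss. On independent random signs, its expected total loss is at least $Tp$. So on some sign matrix, the cells of one sign carry loss at least $Tp/2$, and there are at least $Tp/8$ such cells.

Choose the treated cell uniformly among them. Each cell has probability at most $8/(Tp)$, the estimator has risk at least $1/2$, and a constant matrix has risk zero.

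## 5 Synthetic Controls

### 5.1 Confounded Assignment

The estimated treatment effect is the observed treated outcome minus $\widehat Y_{\tau\iota}$. Its error is therefore $Y_{\tau\iota}-\widehat Y_{\tau\iota}$.

**Corollary 5.1.** *Under Assumptions 3.1 and 3.2, with expectation over the assignment,*
$$
\mathbb E(\widehat Y_{\tau\iota}-Y_{\tau\iota})^2\le\inf_{\operatorname{rank}L\le r}\mathbb E(L_{\tau\iota}-Y_{\tau\iota})^2+C\Gamma r\Big(\frac1p+\frac mw\Big)\log^4(2Tp).
$$
*The same bound holds with $w=T$ if instead $\iota$ is uniform, independent of $\tau$, and the law of $\tau$ is arbitrary with $\max_tb_t\le\Gamma/T$.*

**Proof.** For $u>0$, the set $\{t:b_t>u\}$ is a union of $k(u)$ maximal windows. We have
$$
\int_0^\infty|\{t:b_t>u\}|\,du=1,\qquad\int_0^\infty k(u)\,du\le\frac1w .
$$
On each such window $I$, (2) gives
$$
\sum_ia_i\sum_{t\in I}R_{ti}(L)\le\frac\Gamma p\,Cr(|I|+mp)\log^4(2Tp).
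$$
Sum over these windows and integrate over $u$. The second claim follows from the second sum in (2) with $I=[T]$. ∎

For bounded $\Gamma$, $r$ and $m$, and $p\asymp w\asymp n$, the remainder is $\widetilde O(1/n)$. Confounding multiplies only the remainder. The benchmark's risk, which includes all idiosyncratic variation, keeps coefficient one.

### 5.2 Error-in-Variables with an Unscreened Donor Pool

Fix a window $I$ and a set $G$, both unknown to the analyst. Suppose that
$$
Y_{ti}=X_{ti}+W_{ti}\quad\text{on }I\times G,\qquad\operatorname{rank}X\le r, \tag{4}
$$
where $X$ is deterministic and the $W_{ti}$ are independent with mean zero. The data outside $I\times G$ are arbitrary, provided they are independent of the noise and missingness inside it.

**Corollary 5.2.** *In model (4), let $|X_{ti}|\le1$ and let each $W_{ti}$ have subgaussian norm at most $\sigma$. Suppose each cell of $I\times G$ is observed with probability $\rho$, independently of everything else, with $\sigma$ and $\rho$ known. Then a polynomial-time horizon-$m$ estimator satisfies*
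$$
\frac1{|I||G|}\sum_{I\times G}\mathbb E(\widehat X_{ti}-X_{ti})^2\le\frac{C(1+\sigma^2)}{\rho^2}\cdot\frac p{|G|}\cdot r\Big(\frac1p+\frac m{|I|}\Big)\log^5(2Tp).
$$

No condition is placed on the singular values or singular vectors of $X$.

### 5.3 Prediction Intervals

Here we clip the algorithm's inputs to $[-1,1]$, so that it is defined for all data. Let $d_{ti}$ be the total variation distance between $q_{ti}$ and $\mathcal N(X_{ti},\sigma_i^2)$.

**Corollary 5.3.** *In model (4), let $W_{ti}\sim\mathcal N(0,\sigma_i^2)$ with unknown $\sigma_i\in[\sigma_0,1]$. With probability at least $1-\delta-\mathbb P(\max_{t,i}|Y_{ti}|>1)$,*
$$
\sum_{I\times G}d_{ti}^2\le Cr(|I|+mp)\Lambda^5+2\log(1/\delta).
$$

Dividing the data by a generous bound makes $\mathbb P(\max_{t,i}|Y_{ti}|>1)$ negligible and affects only $\Lambda$.

Conditionally on the data used to form $q_{ti}$, every interval between two of its quantiles covers the counterfactual with probability within $d_{ti}$ of its nominal level. If $d_{ti}\le1/4$, the median of $q_{ti}$ is within $3\sigma_id_{ti}$ of $X_{ti}$. Therefore, whenever $r(|I|+mp)\Lambda^5=o(|I||G|)$, the intervals have asymptotically exact coverage and the oracle's width at all but a vanishing fraction of the cells of $I\times G$.

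## 6 Related Works

### 6.1 PCR and Factor Models

Amjad et al. (2018) introduced PCR for synthetic controls, and Agarwal, Shah and Shen (2020) gave the fixed-design analysis from which we start. Hirshberg (2021) permits weak factors. Imbens and Viviano (2023) permit many factors and confounding. Yan and Wainwright (2024) obtain efficient entrywise inference. These results place a stochastic model on the whole donor pool. Rho et al. (2025) select donors by clustering before applying PCR. Theorem 4.1 needs no cluster structure.

### 6.2 Design-Based Synthetic Controls

Bottmer et al. (2024) hold the outcomes fixed and randomize the assignment. The closest work to ours is Chen (2023), from which we take the reading of regret as design-based risk.

For every unit and a uniformly random date, Chen bounds the one-step excess risk of synthetic control over the best convex weights by $O(p\log(pT)/T)$. His bound for the standard estimator under an unknown date law multiplies the benchmark's loss by the overlap constant. Our benchmark is different, and we allow a few exceptional units. In exchange, the term $p/T$ becomes $r/T+r/p$, which can vanish when $p>T$, and the leading constant remains one under Assumption 3.2.

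### 6.3 Matrix Prediction and Groupwise Regret

Koltchinskii et al. (2011) prove fast oracle inequalities for randomly sampled entries, with error averaged over the whole matrix. Efficient online matrix prediction (Hazan et al., 2012) and online PCA (Nie et al., 2016) have square-root regret bounds.

General methods for regret on many groups either enumerate the groups (Blum and Lykouris, 2020) or call an optimization oracle (Deng et al., 2024). Combining enumeration with exponential weights over a net of low-rank matrices, as used by Lu et al. (2021), would give inequalities like (3) in exponential time.

The main content of Theorem 4.1 is that polynomial time suffices, and we know of no earlier efficient method with this guarantee. Finding a low-dimensional subset of the columns is hard in general under the Small Set Expansion hypothesis (Hardt and Moitra, 2013). The cascade competes with every such subset without finding any of them.

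### 6.4 Techniques

Several ingredients are standard:

- The forecast $\mu_d/v_d$ is that of Vovk (2001) and Azoury and Warmuth (2001).
- The aggregation is the specialists method (Freund et al., 1997; Chernov and Vovk, 2009).
- Splitting into residue classes is due to Weinberger and Ordentlich (2002).
- The passage from log-likelihood to Hellinger affinity is classical; see Zhang (2006).

Capping each vector's influence resembles the leverage reweighting of Cohen et al. (2015). Controlling an online residual in every direction resembles Karnin and Liberty (2015). The new ingredients are the nested update (1) and Lemma A.1.

## 7 Conclusion

For short horizons, the fast rate of PCR can be obtained from conditions on the assignment alone, by an efficient estimator that does not know the assignment law.

Three questions remain open. We do not know whether an efficient estimator can compete on $A\times G$ when the sets of dates and units are both arbitrary. For small $G$ and $p\gg T$, a gap remains between our upper bound, of order $p$, and the conditional lower bound, of order nearly $\sqrt{Tp}$. Finally, we have not optimized the logarithms or the dependence on $\rho$, and the bounds are not numerically informative for panels as small as the classical case studies.

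## Appendix A. Proof of Theorem 4.1

Define the *score* of level $j$ on the $n$-th input by
$$
S_{nj}=y_n^\top K_{nj}^{-1}y_n+\log\det K_{nj}.
$$

*Key lemmas.* The first lemma carries the argument. It bounds a sum of positive parts, so no input can offset the loss on another.

**Lemma A.1.** *For every input sequence and every subspace $\mathcal V\subseteq\mathbb R^D$ of dimension at most $r$,*
$$
\sum_{n=1}^N\Big(\min_{0\le j\le J}S_{nj}-\operatorname{dist}^2(y_n,\mathcal V)\Big)_+\le10\,\kappa^2J^2r(N+D).
$$

**Lemma A.2.** *If $y_n\in[-1,1]^D$, the total squared loss of the level-$j$ point forecasts on $y_n$ is at most $S_{nj}$.*

**Lemma A.3.** *Let $\mathcal E$ be the set of experts. On the cells where an expert is active, the total squared loss of $\widehat Y$ exceeds that expert's by at most $8\log|\mathcal E|$.*

*Completing the proof.* Let $m=1$ and consider the run on the columns of $I\times[p]$. Let $\mathcal V$ be the column span of $L$ restricted to the rows in $I$. Then $\operatorname{dist}^2(y_i,\mathcal V)\le\sum_{t\in I}(L_{ti}-Y_{ti})^2$. Lemmas A.2 and A.3 give
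$$
\sum_{t\in I}R_{ti}(L)\le\min_jS_{ij}-\operatorname{dist}^2(y_i,\mathcal V)+8\log|\mathcal E|.
$$
Each of $\kappa$, $J$ and $\log|\mathcal E|$ is at most $C\log(2Tp)$. Taking positive parts and applying Lemma A.1 bounds the first sum in (2). The run on the rows bounds the second sum in the same way.

For general $m$, the window $I$ meets each residue class in a set $I_l$ that is either empty or a window of that subpanel. Positive parts are subadditive, and $\sum_l(|I_l|+p)\le|I|+mp$. This proves (2). The remaining claims follow by keeping only the terms with $i\in G$ or $t\in A$. ∎

### A.1 Proofs of Properties 2.1 and 2.2

Suppose the ordering holds before an update, so that $0\preceq\Delta_j\preceq\mathrm{Id}$. By Cauchy–Schwarz, $\Delta_jyy^\top\Delta_j\preceq E_j\Delta_j$. Since $\gamma_jE_j\le\theta_j\le\lambda$, the increment in (1) lies between $0$ and $\Delta_j$. The new $H_j$ is therefore dominated by the old $H_{j-1}$, and hence by the new one.

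The increment has trace
$$
\frac{\gamma_j}{\lambda}y^\top\Delta_j^2y\le\frac{\gamma_jE_j}{\lambda}\le\frac{\theta_j}\lambda .
$$
So $\operatorname{tr}H_j\le N\theta_j/\lambda\le\theta_j/(4\kappa)$ for $j\ge1$. Also $\operatorname{tr}H_0=D=\theta_0/(4\kappa)$. This proves Property 2.1.

For Property 2.2 it suffices to take $m=1$. The weight of an expert active at $(t,i)$ has changed only at earlier cells of row $t$ or column $i$. By induction, $\widehat Y_{ti}$ is determined by the expert forecasts on the quadrant $\{(s,k):s\le t,\ k\le i\}$ and by the outcomes there other than $Y_{ti}$.

A column expert at $(s,k)$ uses columns before $k$ and earlier entries of column $k$. A row expert at $(s,k)$ uses rows before $s$ and earlier entries of row $s$. For $(s,k)$ in the quadrant, neither uses any $Y_{t'i}$ with $t'\ge t$.

The density $q_{ti}$ involves only experts attached to column $i$, so it uses only earlier columns and that column's past. Finally, there are $O(T^2\log(2/\sigma_0))$ runs, each requiring polynomially many matrix operations. ∎

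### A.2 Proof of Lemma A.1

Enlarging $\mathcal V$ if necessary, assume it is nonzero, and let the columns of $V$ be an orthonormal basis for it. Fix an input $y=y_n$, suppress the index $n$, and evaluate all matrices before the update. Define
$$
F_j=\mathrm{Id}-H_j=\sum_{k=1}^j\Delta_k,\qquad Q_j=V^\top F_jV+\epsilon\,\mathrm{Id},
$$
$$
u_k=V^\top\Delta_ky,\qquad z_k=(u_k^\top Q_k^{-1}u_k)^{1/2},\qquad\zeta_j=\sum_{k=1}^jz_k .
$$

*Step 1: an upper bound on the score.* The function $h\mapsto-\log(1-(1-\epsilon)h)$ is convex on $[0,1]$ and vanishes at zero. It is therefore at most $h\log(1/\epsilon)\le\kappa h$. Property 2.1 gives $\log\det K_j\le\theta_j/4$. Since $K_j^{-1}=F_j+\epsilon H_j$ and $\epsilon\|y\|^2\le\frac12$,
$$
S_j\le y^\top F_jy+\tfrac12+\theta_j/4. \tag{5}
$$

*Step 2: a lower bound on the distance.* Let $Vx$ be the projection of $y$ onto $\mathcal V$, so that $\|x\|^2\le M$. Put $\nu=(x^\top Q_jx)^{1/2}$. For $k\le j$ we have $Q_k\preceq Q_j$, so $x^\top u_k\le z_k\nu$ by Cauchy–Schwarz. Using $F_j\preceq\mathrm{Id}$,
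$$
\begin{aligned}
\operatorname{dist}^2(y,\mathcal V)&\ge(y-Vx)^\top F_j(y-Vx)\\
&=y^\top F_jy-2\sum_{k\le j}x^\top u_k+\nu^2-\epsilon\|x\|^2\\
&\ge y^\top F_jy-2\zeta_j\nu+\nu^2-\tfrac12 .
\end{aligned}
$$
Hence, for every $0\le j\le J$,
$$
\operatorname{dist}^2(y,\mathcal V)\ge y^\top F_jy-\zeta_j^2-\tfrac12. \tag{6}
$$

*Step 3: choosing a level.* Let $j$ be the largest index with $\gamma_1=\dots=\gamma_j=1$, taking $j=0$ if $\gamma_1<1$. Put $\Xi=S_j-\operatorname{dist}^2(y,\mathcal V)$. From (5) and (6),
$$
\Xi\le1+\theta_j/4+\zeta_j^2. \tag{7}
$$
If $j=J$, then $\theta_J\le1$ and $\Xi\le2+\zeta_j^2$.

If $j<J$, then $E_{j+1}>\theta_{j+1}=\theta_j/2$ and $\gamma_{j+1}=\theta_{j+1}/E_{j+1}$. There are two cases.

(a) Suppose $z_{j+1}^2>E_{j+1}/4$. Then $\gamma_{j+1}z_{j+1}^2>\theta_j/8$, and (7) gives
$$
\Xi\le1+\zeta_j^2+2\gamma_{j+1}z_{j+1}^2 .
$$

(b) Suppose $z_{j+1}^2\le E_{j+1}/4$. Apply (6) at level $j+1$, using $\zeta_{j+1}^2\le2\zeta_j^2+2z_{j+1}^2$:
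$$
\operatorname{dist}^2(y,\mathcal V)\ge y^\top F_jy+\frac{E_{j+1}}2-2\zeta_j^2-\frac12\ge y^\top F_jy+\frac{\theta_j}4-2\zeta_j^2-\frac12 .
$$
Together with (5), this gives $\Xi\le1+2\zeta_j^2$.

Because $\gamma_k=1$ for $k\le j$, Cauchy–Schwarz gives $\zeta_j^2\le J\sum_{k\le j}\gamma_kz_k^2$. In all cases, therefore,
$$
\Xi_+\le2+2J\sum_{k=1}^J\gamma_kz_k^2. \tag{8}
$$

*Step 4: summing over the inputs.* Update (1) replaces $Q_k$ by $Q_k-(\gamma_k/\lambda)u_ku_k^\top$. This multiplies its determinant by
$$
1-\gamma_kz_k^2/\lambda\le\exp(-\gamma_kz_k^2/\lambda).
$$
Initially $Q_k=(1+\epsilon)\mathrm{Id}$, and $Q_k\succeq\epsilon\,\mathrm{Id}$ at all times by Property 2.1. Restoring the index $n$, for each $k$ we obtain
$$
\sum_{n=1}^N\gamma_{nk}z_{nk}^2\le\lambda r\log(1+1/\epsilon)\le\lambda r\kappa .
$$
The sum of (8) over $n$ is thus at most $2N+2J^2\lambda r\kappa\le10\kappa^2J^2r(N+D)$. ∎

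### A.3 Proof of Lemma A.2

Write $K=K_{nj}$ and let $y_d$ denote coordinate $d$ of $y=y_n$. Since $K\succeq\mathrm{Id}$, every conditional variance satisfies $v_d\ge1$. Factoring the Gaussian density into conditionals gives
$$
\sum_d\frac{(y_d-\mu_d)^2}{v_d}=y^\top K^{-1}y,\qquad\sum_d\log v_d=\log\det K .
$$
For $|y_d|\le1$,
$$
\Big(y_d-\frac{\mu_d}{v_d}\Big)^2\le\frac{(y_d-\mu_d)^2}{v_d}+y_d^2\Big(1-\frac1{v_d}\Big)\le\frac{(y_d-\mu_d)^2}{v_d}+\log v_d .
$$
The slack in the first inequality is $\mu_d^2(v_d^{-1}-v_d^{-2})\ge0$. Sum over $d$ and note that clipping cannot increase the loss. ∎

### A.4 Proof of Lemma A.3

For $y\in[-1,1]$, the map $f\mapsto e^{-(f-y)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality, an update does not increase the total weight. Each final weight is therefore at most $|\mathcal E|$. Its logarithm is one eighth of the excess loss in question. ∎

## Appendix B. Proof of Theorem 4.2

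As in Appendix A, it suffices to take $m=1$. The updates preserve the total weight. So for every expert $e$, summing over its active cells,
$$
\sum\log\frac{f_e(Y_{ti})}{q_{ti}(Y_{ti})}\le\log|\mathcal E|\le C\Lambda. \tag{9}
$$

Fix a unit $i$. Let $y$ and $\ell$ be column $i$ of $Y$ and of $L$, restricted to $I$, and let $\mathcal V$ be as in Appendix A. Choose the scale $s$ with $s/2<\sigma_i\le s$, and let $\sigma$ be the smallest grid value for that scale with $\sigma\ge\sigma_i$. Then $\sigma/\sigma_i\le1+1/T$.

The product of the level-$j$ expert's densities is the $\mathcal N(0,\sigma^2K_{ij})$ density at $y$. Hence
$$
\begin{aligned}
\sum_{t\in I}\log\frac{\varphi_{\sigma_i}(Y_{ti}-L_{ti})}{f_e(Y_{ti})}
&=|I|\log\frac\sigma{\sigma_i}+\frac12\log\det K_{ij}+\frac{y^\top K_{ij}^{-1}y}{2\sigma^2}-\frac{\|y-\ell\|^2}{2\sigma_i^2}\\
&\le1+\frac{s^2}{2\sigma^2}\Big(S_{ij}-\operatorname{dist}^2(y/s,\mathcal V)\Big)\\
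&\le1+2\Big(S_{ij}-\operatorname{dist}^2(y/s,\mathcal V)\Big)_+ .
\end{aligned}
$$
Here $S_{ij}$ is the score in the run at scale $s$. We used $s/2\le\sigma_i\le\sigma\le s$ and $\log\det K_{ij}\ge0$.

Choose the best $j$, add (9), and sum the positive parts over $i$. By Lemma A.1, the units assigned to one scale contribute at most $Cr(|I|+p)\Lambda^4$. There are at most $C\Lambda$ scales. ∎

## Appendix C. Proofs for Section 5

In both proofs, condition on the data outside $I\times G$ and extend $X$ by zeros.

### C.1 Proof of Corollary 5.2

Clip all outcomes to $[-B,B]$, where $B=1+C\sigma\sqrt{\log(2Tp)}$. Let $\bar X_{ti}$ be the mean of the clipped outcome. For $C$ large enough, the subgaussian tail bound gives, on $I\times G$,
$$
|\bar X_{ti}-X_{ti}|\le\mathbb E(|W_{ti}|-B+1)_+\le\sigma/(Tp).
$$
Fill missing cells with zero and divide by $B$. This gives a panel $Z\in[-1,1]^{T\times p}$ with $\mathbb EZ_{ti}=\rho\bar X_{ti}/B$ on $I\times G$. Apply cascaded PCR to $Z$ and set $\widehat X=(B/\rho)\widehat Z$.

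Take $L=\rho X/B$. Since $\widehat Z_{ti}$ is independent of $Z_{ti}$,
$$
(B/\rho)^2\,\mathbb ER_{ti}(L)=\mathbb E(\widehat X_{ti}-\bar X_{ti})^2-(X_{ti}-\bar X_{ti})^2 .
$$
Sum over $I\times G$ and apply (3). The claim then follows from $(\widehat X_{ti}-X_{ti})^2\le2(\widehat X_{ti}-\bar X_{ti})^2+2(\bar X_{ti}-X_{ti})^2$. ∎

### C.2 Proof of Corollary 5.3

Let $g_{ti}$ be the true density of $Y_{ti}$ and put $\alpha_{ti}=\int\sqrt{g_{ti}q_{ti}}$. Order the cells of $I\times G$ column by column. By Property 2.2, $q_{ti}$ is determined by earlier cells, so
$$
\mathbb E\prod_{I\times G}\frac1{\alpha_{ti}}\sqrt{\frac{q_{ti}(Y_{ti})}{g_{ti}(Y_{ti})}}=1 .
$$
By Markov's inequality, with probability at least $1-\delta$,
$$
-2\sum_{I\times G}\log\alpha_{ti}\le\sum_{I\times G}\log\frac{g_{ti}(Y_{ti})}{q_{ti}(Y_{ti})}+2\log\frac1\delta .
$$
Le Cam's inequality gives $d_{ti}^2\le1-\alpha_{ti}^2\le-2\log\alpha_{ti}$. On the event $\max_{t,i}|Y_{ti}|\le1$, Theorem 4.2 with $L=X$ bounds the sum on the right. ∎

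## Appendix D. Lower Bounds

### D.1 Proof of Proposition 4.3

We use two random panels of rank at most $r$. Unspecified entries are zero.

In the first, fill $\min(r,|G|)$ columns of $I\times G$ with independent uniform signs.

In the second, split the first $\min(rm,|I|)$ periods of $I$ into at most $r$ blocks of at most $m$ consecutive periods. Give each unit of $G$ one independent uniform sign per block, repeated throughout the block.

In both panels, each nonzero entry is independent of the data available for predicting it. It therefore contributes expected loss at least one. So some realization has loss at least
$$
\max\{|I|\min(r,|G|),\ |G|\min(rm,|I|)\}\ge\tfrac12\min\{|I||G|,\ r(|I|+m|G|)\}.\qquad∎
$$

### D.2 Proof of Proposition 4.4

Suppose such an estimator exists. Put $k=\lceil T^{1/2-\eta}\rceil$ and compute
$$
U_i=\sum_{t}\big[Y_{ti}^2-(\widehat Y_{ti}-Y_{ti})^2\big]=\sum_t\big(2Y_{ti}\widehat Y_{ti}-\widehat Y_{ti}^2\big).
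$$
Declare that a submatrix was planted if $\max_iU_i\ge k/2$.

Under the uniform law, condition on the columns other than $i$. Then $\widehat Y_{ti}$ is determined by earlier entries of column $i$. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{U_i/2}\le1$. The test therefore errs with probability at most $pe^{-k/4}\to0$.

Under the planted law, let $L$ be the indicator of the planted submatrix and $G$ its set of columns. For $i\in G$ we have $\sum_tR_{ti}(L)=k-U_i$. The assumed bound gives $\sum_{i\in G}(k-U_i)\le k|G|/2$, so some $U_i\ge k/2$ and the test never errs. This contradicts Hypothesis PC. ∎
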